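\documentclass[12pt]{amsart}
\usepackage[hmargin=1in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\uX}{\underline{X}}
\newcommand{\eq}{\mathbf{e}_q}

\title[Threshold Alarms in L\'evy Models]{A Short Proof of the Optimality of Threshold Alarms in L\'evy Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent Egami and Yamazaki asked when a bank should start raising capital, given a penalty for acting only once its capital requirement is violated and a regret for acting early. They solved the problem for the double exponential jump diffusion and for spectrally negative L\'evy processes, by continuous and smooth fit followed by verification. We give one short proof for all real L\'evy processes. As in their work, the regret rate is non-negative, continuous and non-decreasing, with finite expected total, and the violation time has finite mean if there is no discounting. A first passage time is optimal when the threshold we identify is positive; when it is zero, small positive thresholds approach the value. The proof uses only the compensation formula, quasi-left-continuity and the strong Markov property. Their explicit thresholds and value functions then follow from classical first passage formulas.
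\end{abstract}

\maketitle

{\small
\noindent\textbf{Key words:} Optimal stopping; L\'evy processes; Capital requirements; Compensation formula; Running infimum

\noindent Mathematics Subject Classification (2020): Primary: 60G40; Secondary: 60G51
}

\section{Introduction}

A bank whose net worth can drop suddenly cannot safely wait for the regulatory minimum before raising capital. Acting early has a price too. Egami and Yamazaki \cite{EY} turned this conflict into an optimal stopping problem. Their main results, Propositions 3.1 and 4.1 of \cite{EY}, show in two classes of jump models that it suffices to sound the alarm when the net worth first falls to or below a fixed level. They also give that level and the minimal cost.

In this paper we reprove both results by a direct argument in three steps. First, the risk of a violation is rewritten as a running cost, and the total running cost turns out to be a non-increasing function of the net worth. Second, this function of the present value is exchanged for a non-increasing function of the lowest value so far. Third, the new integrand changes sign at most once along each path, so it is best to stop when it does. No generator, It\^o formula or smoothness property is needed, and the type of the L\'evy process matters only when the answer is evaluated.

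\subsection{Problem}
Let $X$ be any real L\'evy process, started at $x$ under $\p^x$, with the usual augmentation of its natural filtration. Write
\[
\tau_A:=\inf\{t\ge0: X_t\le A\},\qquad \theta:=\tau_0,
\]
with $\inf\varnothing=\infty$ and $\tau_\infty=0$. The time $\theta$ is the \emph{violation time}, and $\cS$ is the set of stopping times $\tau\le\theta$.

Fix $q\ge0$, $\gamma>0$ and a continuous non-decreasing function $h:(0,\infty)\to[0,\infty)$. For $x>0$ and $\tau\in\cS$, the \emph{violation risk} and the \emph{regret} are
\[
R_x(\tau):=\E^x\left[e^{-q\theta}1_{\{\tau=\theta<\infty\}}\right],\qquad
H_x(\tau):=\E^x\int_\tau^\theta e^{-qt}h(X_t)\,\diff t,
\]
where an integral starting at $\infty$ is zero. The problem is to find
\[
\phi(x):=\inf_{\tau\in\cS}U_x(\tau),\qquad U_x(\tau):=R_x(\tau)+\gamma H_x(\tau).
\]
We assume throughout that, for all $x>0$,
\begin{equation}\label{standing}
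G(x):=\gamma H_x(0)<\infty,\qquad\text{and}\qquad \E^x\theta<\infty\ \text{ if }q=0.
\end{equation}
These are the integrability conditions of \cite{EY}. We do not need the further assumptions made there that $G(0+)<1$ and that the L\'evy measure has no atoms.

\subsection{Literature review}
The proof in \cite{EY} computes the cost of each $\tau_A$, selects $A$ by continuous or smooth fit, and checks variational inequalities separately for each model. It then applies It\^o's formula to smooth approximations of the value function, which is discontinuous at zero. The same authors extended the spectrally negative result in \cite{EY2}, again by fit and verification. Egami and Koike \cite{EK} develop a potential-theoretic method for spectrally negative stopping problems, which also works with the generator. We know of no earlier solution of the alarm problem for a general L\'evy process.

The ingredients of our proof are known. The compensation formula is used in \cite[Lemma 4.3]{EY} to evaluate threshold rules, and our running cost appears in the appendix of that paper as the outcome of a generator calculation. The representation of a payoff through a running extremum goes back to Darling, Liggett and Taylor \cite{DLT}. It was developed by Surya \cite{Surya}, Deligiannidis, Le and Utev \cite{DLU}, Christensen, Salminen and Ta \cite{CST}, and Long and Zhang \cite{LZ}. For monotone payoff streams, our threshold criterion is that of Boyarchenko and Levendorski\u{\i} \cite{BL}, and the function $\Psi$ below is, up to sign, the Gittins index of Kaspi and Mandelbaum \cite{KM}. The comparison in the proof of Proposition \ref{prop:main} is the level-crossing argument of Bank and F\"ollmer \cite{BF}. Lemma \ref{lem:inf} is a form of the independence statement in the Wiener--Hopf factorization \cite[Chapter 6]{Kyprianou}. We prove it by restarting the reflected process at $\tau_A$, a device also used by Noba and Yamazaki \cite{NY} in singular control.

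What we add is the reduction of the alarm problem to a monotone stream, by applying the compensation formula to \emph{every} stopping time, and a self-contained solution on $[0,\theta)$. Staying on this interval removes any need to smooth or truncate at zero, where the running cost may fail to be locally integrable. We also avoid the excessive majorant and optional sampling used in \cite{CST,LZ}. No optimal stopping theorem and no lemma of \cite{EY} is assumed.

\subsection{Outline}
Section \ref{sec:model} contains the whole optimality proof. Sections \ref{sec:de} and \ref{sec:sn} evaluate the solution for the double exponential jump diffusion and for spectrally negative processes. Two Laplace transform calculations, needed only for these evaluations, are in the appendix.

\section{Mathematical Model}\label{sec:model}

Let $\uX_t:=\inf_{s\le t}X_s$, and let $\Pi$ be the L\'evy measure of $-X$ restricted to $(0,\infty)$. Besides the strong Markov property, we use two standard facts.
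\begin{itemize}
\item \emph{Compensation formula} \cite[Section O.5]{Bertoin}: for predictable $F_t(u)\ge0$,
\[
\E^x\sum_{t:\,\Delta X_t<0}F_t(-\Delta X_t)=\E^x\int_0^\infty\!\!\int_{(0,\infty)}F_t(u)\,\Pi(\diff u)\,\diff t.
\]
\item \emph{Quasi-left-continuity} \cite[Proposition I.7]{Bertoin}: if stopping times $T_n$ increase to $T$, then $X_{T_n}\to X_T$ a.s.\ on $\{T<\infty\}$.
\end{itemize}
With $T_n=\tau_{A+1/n}\le\tau_A$, the second fact gives $X_T\le A$ on $\{T<\infty\}$, so $T=\tau_A$. Also, $\uX_t\le A$ holds exactly when $T_n\le t$ for all $n$. Thus, for each $A\in\R$, almost surely,
\begin{equation}\label{passage}
\tau_{A+\varepsilon}\uparrow\tau_A\ \text{ as }\varepsilon\downarrow0,
\qquad\text{and}\qquad
t<\tau_A\iff\uX_t>A.
\end{equation}

\subsection{Reduction to a running cost}
For $y>0$, put
\[
\Lambda(y):=\Pi[y,\infty),\qquad f(y):=\Lambda(y)-\gamma h(y).
\]
Here $\Lambda(y)$ is the rate of jumps that cause a violation from level $y$. The function $f$ is non-increasing and left-continuous.

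\begin{lemma}\label{lem:cost}
For $x>0$, we have $\E^x\int_0^\theta e^{-qt}\Lambda(X_t)\,\diff t\le1$ and
\begin{equation}\label{cost}
U_x(\tau)\ge G(x)+\E^x\int_0^\tau e^{-qt}f(X_t)\,\diff t,\qquad\tau\in\cS.
\end{equation}
Equality holds in \eqref{cost} for $\tau=\tau_A$ with $A\in(0,\infty]$.
\end{lemma}

\begin{proof}
Take $F_t(u)=e^{-qt}1_{\{t\le\tau,\ 0<X_{t-}\le u\}}$ in the compensation formula. Since $\tau\le\theta$, a jump contributes only if it occurs at $t=\tau=\theta$. Since $X_{t-}=X_t$ for all but countably many $t$, we obtain
\[
\E^x\int_0^\tau e^{-qt}\Lambda(X_t)\,\diff t
=\E^x\left[e^{-q\theta}1_{\{\tau=\theta<\infty,\ X_{\theta-}>0\}}\right]\le R_x(\tau)\le 1.
\]
If $A>0$, then $\tau_A=\theta<\infty$ forces $X_{\theta-}\ge A>0$, so the first inequality is an equality for $\tau_A$. Now add $\gamma H_x(\tau)=G(x)-\gamma\,\E^x\int_0^\tau e^{-qt}h(X_t)\,\diff t$.
\end{proof}

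\subsection{Passing to the running infimum}
Let $Y:=X-\uX$ be the reflected process. Its law does not depend on $x$.

\begin{lemma}\label{lem:inf}
There is a probability measure $\nu_q$ on $[0,\infty)$ such that, for all $x>0$, $A\in[0,\infty]$ and Borel $k\ge0$,
\begin{equation}\label{exchange}
\E^x\int_0^{\tau_A}e^{-qt}k(X_t)\,\diff t=\E^x\int_0^{\tau_A}e^{-qt}\,\widehat k(\uX_t)\,\diff t,
\qquad \widehat k(y):=\int k(y+z)\,\nu_q(\diff z).
\end{equation}
\end{lemma}

\begin{proof}
For $q>0$, define $\nu_q(B):=q\,\E^x\int_0^\infty e^{-qt}1_B(Y_t)\,\diff t$. Let $A\in\R$. When $\tau_A$ is finite, $X$ is at its running infimum at that time, so $Y$ starts afresh from zero. By the strong Markov property,
\[
\E^x\int_{\tau_A}^\infty e^{-qt}1_B(Y_t)\,\diff t=\nu_q(B)\,\E^x\int_{\tau_A}^\infty e^{-qt}\,\diff t.
\]
Subtracting both sides from $\nu_q(B)/q$ gives
\begin{equation}\label{restart}
\E^x\int_0^{\tau_A}e^{-qt}1_B(Y_t)\,\diff t=\nu_q(B)\,\E^x\int_0^{\tau_A}e^{-qt}\,\diff t.
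\end{equation}
In the undiscounted case, $0<\E^x\theta<\infty$. Letting $q\downarrow0$ in \eqref{restart} with $A=0$ shows that
\begin{equation}\label{nuzero}
\nu_q(B)\longrightarrow\nu_0(B):=\frac1{\E^x\theta}\,\E^x\int_0^\theta1_B(Y_t)\,\diff t.
\end{equation}
So the probability measure $\nu_0$ does not depend on $x$, and \eqref{restart} holds at $q=0$ for all $A\ge0$.

In either case, consider the finite measure $\E^x\int_0^\theta e^{-qt}1_{\{\uX_t\in\diff y,\,Y_t\in\diff z\}}\diff t$ on $(0,\infty)\times[0,\infty)$. By \eqref{passage} and \eqref{restart}, it agrees with the product of its first marginal and $\nu_q$ on all sets $(A,\infty)\times B$, and hence everywhere. Integrating $1_{\{y>A\}}k(y+z)$ gives \eqref{exchange}.
\end{proof}

\subsection{Optimal strategy}
Define
\[
\Psi(y):=\int f(y+z)\,\nu_q(\diff z)\in[-\infty,f(y)],\qquad
A^*:=\inf\{y>0:\Psi(y)\le0\}\in[0,\infty].
\]
The function $\Psi$ is non-increasing on $(0,\infty)$, and it is left-continuous by monotone convergence. Hence
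\begin{equation}\label{sign}
\Psi(y)\ge0\ \text{ for }0<y\le A^*,\qquad\Psi(y)\le0\ \text{ for }y>A^*.
\end{equation}
Both sides of \eqref{exchange} are finite for $k=\Lambda$ and $k=h$, by Lemma \ref{lem:cost} and \eqref{standing}. So \eqref{exchange} also holds with $k=f$ and $\widehat k=\Psi$, and the integrals converge absolutely.

\begin{proposition}\label{prop:main}
Let $X$ be any real L\'evy process, let $h\ge0$ be continuous and non-decreasing, and assume \eqref{standing}. For every $x>0$,
\begin{equation}\label{value}
\phi(x)-G(x)=\E^x\int_0^{\tau_{A^*}}e^{-qt}f(X_t)\,\diff t=\E^x\int_0^{\tau_{A^*}}e^{-qt}\Psi(\uX_t)\,\diff t.
\end{equation}
If $A^*>0$, then $\tau_{A^*}$ is optimal. If $A^*=0$, then $U_x(\tau_\varepsilon)\to\phi(x)$ as $\varepsilon\downarrow0$.
\end{proposition}

\begin{proof}
The two expectations in \eqref{value} are equal by \eqref{exchange}; call their common value $v$. Let $\tau\in\cS$. On $\{\tau<\theta\}$, use the strong Markov property at $\tau$ and apply \eqref{exchange} with $A=0$ from the starting point $X_\tau$, separately for $\Lambda$ and $h$. This gives
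\[
\E^x\int_\tau^\theta e^{-qt}f(X_t)\,\diff t
=\E^x\int_\tau^\theta e^{-qt}\Psi\Big(\inf_{\tau\le s\le t}X_s\Big)\diff t
\le\E^x\int_\tau^\theta e^{-qt}\Psi(\uX_t)\,\diff t,
\]
because $\Psi$ is non-increasing. For $\tau=0$ the two ends are equal. Subtracting, we obtain
\[
\E^x\int_0^\tau e^{-qt}f(X_t)\,\diff t\ \ge\ \E^x\int_0^\tau e^{-qt}\Psi(\uX_t)\,\diff t\ \ge\ v.
\]
The last inequality holds path by path: by \eqref{passage} and \eqref{sign}, $\Psi(\uX_t)$ is non-positive on $[0,\tau_{A^*})$ and non-negative on $[\tau_{A^*},\theta)$. Lemma \ref{lem:cost} now yields $U_x(\tau)\ge G(x)+v$.

If $A^*>0$, the equality case of Lemma \ref{lem:cost} gives $U_x(\tau_{A^*})=G(x)+v$. If $A^*=0$, it gives $U_x(\tau_\varepsilon)\to G(x)+v$, by \eqref{passage} and dominated convergence.
\end{proof}

\begin{remark}
The following identity will serve to evaluate the solution. Let $q>0$, let $\eq$ be an independent exponential time of rate $q$, and put $D:=x-\uX_{\eq}$. Then $Y_{\eq}$ has law $\nu_q$, and \eqref{restart} for all real $A$ says that $Y_{\eq}$ and $D$ are independent. Write $\E^0e^{\beta X_t}=e^{t\psi(\beta)}$. Since $X_{\eq}-x=Y_{\eq}-D$,
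\begin{equation}\label{WH}
(q-\psi(\beta))\ \E\big[e^{\beta Y_{\eq}}\big]\ \E\big[e^{-\beta D}\big]=q,\qquad\beta\in i\R.
\end{equation}
\end{remark}

\section{Double Exponential Jump Diffusion}\label{sec:de}

\subsection{First passage times}
In this section $h\equiv1$ and
\[
\psi(\beta)=\mu\beta+\frac{\sigma^2\beta^2}2+\lambda\left(\frac{p\eta_-}{\eta_-+\beta}+\frac{(1-p)\eta_+}{\eta_+-\beta}-1\right),
\]
where $\mu\in\R$, $\sigma,\lambda,\eta_\pm>0$ and $0<p\le1$. (For $p=0$ we have $\Lambda=0$, and Proposition \ref{prop:main} gives $A^*=0$ and $\phi=0$.) Write $\eta:=\eta_-$ and $\overline u:=\psi'(0)$. As in \cite{EY}, either $q>0$, or $q=0$ and $\overline u<0$.

We use the following facts from Kou and Wang \cite[Lemma 2.1 and Theorem 3.1]{KW}, applied to $-X$. For $q>0$, the equation $\psi(-\xi)=q$ has two positive roots $\xi_1<\eta<\xi_2$, and
\begin{equation}\label{kw}
\E^x e^{-q\tau_{x-s}}=\frac{\xi_2(\eta-\xi_1)e^{-\xi_1s}+\xi_1(\xi_2-\eta)e^{-\xi_2s}}{\eta(\xi_2-\xi_1)},\qquad s>0.
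\end{equation}
If $\overline u<0$ and $q\downarrow0$, then $\xi_1\to0$ and $\xi_2$ tends to the root of $\psi(-\xi)=0$ in $(\eta,\infty)$. These limits define $\xi_1,\xi_2$ for $q=0$. Note that $q/\xi_1=\psi(-\xi_1)/\xi_1\to|\overline u|$.

Set
\[
a:=\begin{cases}\xi_1\xi_2/q,&q>0,\\ \xi_2/|\overline u|,&q=0,\end{cases}
\qquad b:=(\eta-\xi_1)(\xi_2-\eta),\qquad
w(s):=\frac{e^{-\xi_1s}-e^{-\xi_2s}}{\xi_2-\xi_1},
\]
and $g:=a(w+w'/\eta)$. The right side of \eqref{kw} equals $1$ at $s=0$ and has derivative $-qg(s)$. Therefore
\begin{equation}\label{occupation}
\E^x\int_0^{\tau_{x-s}}e^{-qt}\,\diff t=\int_0^sg(r)\,\diff r,\qquad s>0,
\end{equation}
and monotone convergence extends this to $q=0$. By \eqref{passage}, $g$ is the density of the discounted occupation measure of $x-\uX$. Taking $s=x$ shows that \eqref{standing} holds, with
\[
G(x)=\gamma a\left(\frac{w(x)}\eta+\int_0^xw(r)\,\diff r\right).
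\]

\subsection{Threshold and value function}
The next lemma is proved in Appendix \ref{app:de} by evaluating \eqref{WH} at $\beta=-\eta$.

\begin{lemma}\label{lem:de}
We have $\Psi(y)=(b/a)e^{-\eta y}-\gamma$ for $y>0$.
\end{lemma}

We obtain Proposition 3.1 of \cite{EY}, with the cases $q>0$ and $q=0$ in a single formula.

\begin{proposition}\label{prop:de}
In the model of this section, let $x>0$.
\begin{enumerate}
\item If $b>\gamma a$, then $A^*=\eta^{-1}\log(b/(\gamma a))$, the time $\tau_{A^*}$ is optimal, and
\[
\phi(x)=\gamma a\left(\frac{w(x)}\eta+\int_{(x-A^*)^+}^xw(r)\,\diff r\right).
\]
\item If $b\le\gamma a$, then $A^*=0$ and $\phi(x)=\lim_{\varepsilon\downarrow0}U_x(\tau_\varepsilon)=b\,w(x)/\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma \ref{lem:de} gives $A^*$, so it remains to evaluate \eqref{value}. For $x\le A^*$ we have $\phi(x)=G(x)$. For $s:=x-A^*>0$, the identity $e^{\eta r}g(r)=(a/\eta)(e^{\eta r}w(r))'$ gives
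\[
\phi(x)-G(x)=\int_0^s\Psi(x-r)g(r)\,\diff r=\frac b\eta e^{-\eta A^*}w(s)-G(s).
\]
If $A^*=0$, this is (2). Otherwise $be^{-\eta A^*}=\gamma a$, and the right side equals $-\gamma a\int_0^sw(r)\,\diff r$, which gives (1).
\end{proof}

\section{Spectrally Negative Case}\label{sec:sn}

Now let $q>0$, and let $X$ have no positive jumps and not be the negative of a subordinator. The function $h$ is again general. We take $h\not\equiv0$, since otherwise $\tau=0$ costs nothing.

\subsection{Scale functions}
Let $\zeta$ be the positive root of $\psi(\zeta)=q$. The scale function $W=W^{(q)}$ is zero on $(-\infty,0)$, continuous and strictly increasing on $[0,\infty)$, and satisfies
\[
\int_0^\infty e^{-\beta y}W(y)\,\diff y=\frac1{\psi(\beta)-q},\qquad\beta>\zeta;
\]
see \cite[Theorem 8.1]{Kyprianou}. Put $Z(y):=1+q\int_0^yW(r)\,\diff r$ for $y\in\R$.

Under $\p^0$, the variable $Y_t$ has the law of $\sup_{s\le t}X_s$, and $\p^0\{\sup_{s\le\eq}X_s>z\}=e^{-\zeta z}$ for $z\geq 0$ \cite[Lemma 3.5 and Theorem 3.12]{Kyprianou}. So $\nu_q$ is exponential with rate $\zeta$. This leads to the classical resolvent formula (see \cite{Bertoin97}), which we derive in Appendix \ref{app:sn}.

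\begin{lemma}\label{lem:sn}
For $0\le A<x$, the measure $\E^x\int_0^{\tau_A}e^{-qt}1_{\{X_t\in\diff y\}}\diff t$ has density
\[
e^{-\zeta(y-A)}W(x-A)-W(x-y),\qquad y>A.
\]
\end{lemma}

With $A=0$, the lemma and \eqref{standing} show that $\int_0^\infty e^{-\zeta y}h(y)\,\diff y<\infty$ and
\begin{equation}\label{Gsn}
G(x)=\gamma\left[W(x)\int_0^\infty e^{-\zeta y}h(y)\,\diff y-\int_0^xW(x-y)h(y)\,\diff y\right].
\end{equation}

\subsection{Threshold and value function}
We have $\Psi=\zeta\Phi$, where $\Phi(A):=e^{\zeta A}\int_A^\infty e^{-\zeta y}f(y)\,\diff y$. By Fubini's theorem,
\begin{equation}\label{Phi}
\Phi(A)=\frac1\zeta\int_{(A,\infty)}\big(1-e^{-\zeta(u-A)}\big)\Pi(\diff u)-\gamma\int_0^\infty e^{-\zeta y}h(y+A)\,\diff y.
\end{equation}
This is the function obtained in \cite{EY} from the fit conditions. It is continuous and non-increasing on $(0,\infty)$, and negative for large $A$. It has at most one zero, because its first term is positive at a zero and strictly decreasing while positive. Hence $A^*$ is the zero of $\Phi$ in $(0,\infty)$ if there is one, and $A^*=0$ otherwise. In the latter case $\Phi<0$ on $(0,\infty)$, so monotone convergence gives $\int_0^\infty e^{-\zeta y}\Lambda(y)\,\diff y<\infty$, and $\Phi(0)$ is finite.

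We obtain Proposition 4.1 of \cite{EY}.

\begin{proposition}\label{prop:sn}
In the setting of this section and under \eqref{standing}, for every $x>0$,
\begin{align*}
\phi(x)={}&W(x-A^*)\Phi(A^*)-\frac1q\int_{(A^*,\infty)}\big(Z(x-A^*)-Z(x-u)\big)\Pi(\diff u)\\
&+\gamma\left[W(x)\int_0^\infty e^{-\zeta y}h(y)\,\diff y-\int_0^{A^*}W(x-y)h(y)\,\diff y\right].
\end{align*}
If $A^*>0$, the first term vanishes and $\tau_{A^*}$ is optimal. If $A^*=0$, then $\phi(x)=\lim_{\varepsilon\downarrow0}U_x(\tau_\varepsilon)$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:main}, only the formula needs proof. For $x\le A^*$, both sides equal $G(x)$. For $x>A^*$, \eqref{value} and Lemma \ref{lem:sn} give
\[
\phi(x)=G(x)+W(x-A^*)\Phi(A^*)-\int_{A^*}^xW(x-y)\big(\Lambda(y)-\gamma h(y)\big)\diff y.
\]
Insert \eqref{Gsn}, and note that by Fubini's theorem
\[
\int_{A^*}^xW(x-y)\Lambda(y)\,\diff y=\int_{(A^*,\infty)}\Pi(\diff u)\int_{A^*}^uW(x-y)\,\diff y,
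\]
where the inner integral equals $(Z(x-A^*)-Z(x-u))/q$.
\end{proof}

\begin{remark}
Continuous and smooth fit now come out as consequences. Suppose $A^*>0$ in either model. Then $\Psi$ is locally Lipschitz and vanishes at $A^*$, so \eqref{value} gives, as $x\downarrow A^*$,
\[
0\le G(x)-\phi(x)\le|\Psi(x)|\ \E^x\int_0^{\tau_{A^*}}e^{-qt}\,\diff t=O(x-A^*).
\]
The bound is $o(x-A^*)$ if the expectation tends to zero. In Section \ref{sec:de} it does, by \eqref{occupation}. In the present section its limit is $\p\{D=0\}/q=W(0)/\zeta$, by \eqref{Wrep} below. This is zero when $X$ has unbounded variation \cite[Lemma 8.6]{Kyprianou}.
\end{remark}

\appendix

\section{Proofs}

Both calculations extend \eqref{WH} off the imaginary axis. They use the fact that a function analytic in a half-plane, continuous up to its boundary line and zero on that line, is identically zero.

\subsection{Proof of Lemma \ref{lem:de}}\label{app:de}
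Since $\Lambda(y)=\lambda pe^{-\eta y}$, we must show that $\lambda p\int e^{-\eta z}\nu_q(\diff z)=b/a$. Let $q>0$. By \eqref{occupation}, $D$ has density $qg$, so
\[
\E\big[e^{-\beta D}\big]=\frac{qa(\eta+\beta)}{\eta(\xi_1+\beta)(\xi_2+\beta)}.
\]
Hence \eqref{WH} reads
\[
a(\eta+\beta)(q-\psi(\beta))\int e^{\beta z}\nu_q(\diff z)=\eta(\xi_1+\beta)(\xi_2+\beta).
\]
The factor $\eta+\beta$ cancels the only pole of $\psi$ in the left half-plane, so the identity extends to $\operatorname{Re}\beta\le0$. At $\beta=-\eta$ it becomes $-a\lambda p\eta\int e^{-\eta z}\nu_q(\diff z)=-\eta b$, as required. The case $q=0$ follows from \eqref{nuzero}, because $e^{-\eta z}$ is bounded and $a,b$ converge to their values at $q=0$. \qed

\subsection{Proof of Lemma \ref{lem:sn}}\label{app:sn}
As $Y_{\eq}$ is exponential with rate $\zeta$, identity \eqref{WH} reads
\[
\zeta(\psi(\beta)-q)\,\E\big[e^{-\beta D}\big]=q(\beta-\zeta).
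\]
This extends to $\operatorname{Re}\beta\ge0$, since $X$ has no positive jumps. It follows that
\begin{equation}\label{Wrep}
W(r)=\frac\zeta q\,\E\left[e^{\zeta(r-D)}1_{\{D\le r\}}\right],\qquad r\in\R.
\end{equation}
Indeed, both sides are right-continuous and vanish for $r<0$, and for $\beta>\zeta$ the right side has Laplace transform $\zeta\,\E[e^{-\beta D}]/(q(\beta-\zeta))=1/(\psi(\beta)-q)$. In particular, $D$ has no atom in $(0,\infty)$.

By \eqref{passage}, the measure in the lemma is $q^{-1}\p\{x-D+Y_{\eq}\in\diff y,\ D<x-A\}$. By independence, its density at $y>A$ is
\[
\frac\zeta q\,\E\left[e^{\zeta(x-y-D)}1_{\{x-y<D\le x-A\}}\right]=e^{-\zeta(y-A)}W(x-A)-W(x-y),
\]
where the equality is \eqref{Wrep}. \qed

\begin{thebibliography}{99}
\small

\bibitem{BF} P.~Bank and H.~F\"ollmer. American options, multi-armed bandits, and optimal consumption plans: a unifying view. In \emph{Paris-Princeton Lectures on Mathematical Finance 2002}, Lecture Notes in Math.\ 1814, pages 1--42. Springer, 2003.

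\bibitem{Bertoin} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem{Bertoin97} J.~Bertoin. Exponential decay and ergodicity of completely asymmetric L\'evy processes in a finite interval. \emph{Ann. Appl. Probab.}, 7:156--169, 1997.

\bibitem{BL} S.~Boyarchenko and S.~Levendorski\u{\i}. Optimal stopping in L\'evy models for nonmonotone discontinuous payoffs. \emph{SIAM J. Control Optim.}, 49:2062--2082, 2011.

\bibitem{CST} S.~Christensen, P.~Salminen, and B.~Q. Ta. Optimal stopping of strong Markov processes. \emph{Stochastic Process. Appl.}, 123:1138--1159, 2013. arXiv:1203.4726.

\bibitem{DLT} D.~A. Darling, T.~Liggett, and H.~M. Taylor. Optimal stopping for partial sums. \emph{Ann. Math. Statist.}, 43:1363--1368, 1972.

\bibitem{DLU} G.~Deligiannidis, H.~Le, and S.~Utev. Optimal stopping for processes with independent increments, and applications. \emph{J. Appl. Probab.}, 46:1130--1145, 2009.

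\bibitem{EK} M.~Egami and T.~Koike. A potential-theoretic approach to optimal stopping in a spectrally L\'evy model. arXiv:2506.10538, 2025.

\bibitem{EY} M.~Egami and K.~Yamazaki. Precautionary measures for credit risk management in jump models. \emph{Stochastics}, 85:111--143, 2013. arXiv:1004.0595.

\bibitem{EY2} M.~Egami and K.~Yamazaki. On the continuous and smooth fit principle for optimal stopping problems in spectrally negative L\'evy models. \emph{Adv. in Appl. Probab.}, 46:139--167, 2014. arXiv:1104.4563.

\bibitem{KM} H.~Kaspi and A.~Mandelbaum. L\'evy bandits: multi-armed bandits driven by L\'evy processes. \emph{Ann. Appl. Probab.}, 5:541--565, 1995.

\bibitem{KW} S.~G. Kou and H.~Wang. First passage times of a jump diffusion process. \emph{Adv. in Appl. Probab.}, 35:504--531, 2003.

\bibitem{Kyprianou} A.~E. Kyprianou. \emph{Introductory Lectures on Fluctuations of L\'evy Processes with Applications}. Springer, 2006.

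\bibitem{LZ} M.~Long and H.~Zhang. On the optimality of threshold type strategies in single and recursive optimal stopping under L\'evy models. \emph{Stochastic Process. Appl.}, 129:2821--2849, 2019. arXiv:1707.07797.

\bibitem{NY} K.~Noba and K.~Yamazaki. On singular control for L\'evy processes. \emph{Math. Oper. Res.}, 48, 2023. arXiv:2008.03021.

\bibitem{Surya} B.~A. Surya. An approach for solving perpetual optimal stopping problems driven by L\'evy processes. \emph{Stochastics}, 79:337--361, 2007.

\end{thebibliography}

\end{document}
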